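# Double Rounding to Lattice Formats: One Guard Bit per Coordinate Serves Every Bit Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A number rounded to odd with two spare bits can be re-rounded to any narrower binary format as though it had been rounded only once. Machine learning systems, however, have begun to round whole vectors to lattices such as $E_8$, and scalar techniques do not carry over. We prove that a translation-invariant rounding to a denser lattice can be a safe intermediate only if the target lattice has a one-dimensional orthogonal summand.

Nevertheless, every lattice has a cheap intermediate. In every dimension, $p+1$ bits per coordinate suffice to determine a vector's nearest codewords in all of the lattice's Voronoi codes of $1,2,\dots,p$ bits per coordinate. The targets must share an inner product and break ties by fixed priorities. Their scales and offsets are arbitrary and are not counted in the width. The intermediate is simply the *sum of the codes*. With lexicographic ties and rational data, re-rounding it takes polynomially many nearest-codeword calls.

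We also determine the range of possible costs. For unbounded lattices at a fixed list of scales with random offsets, we find the infimum and the maximum of the mean cost over all lattices and dimensions. For consecutive power-of-two scales, these approach about $0.685$ and exactly $1$ guard bit per coordinate as the list grows. Serving every tie-breaking rule at once takes $\log_2 d+O(1)$ further bits per coordinate for the worst lattices of dimension $d$.

## 1 Introduction

Low-precision number formats are moving from scalars to vectors. Block formats share one scale among many elements [23]. Recent weight quantizers go further and round eight coordinates at once to the $E_8$ lattice [25, 28], which gives less error than rounding each coordinate separately. The same data is often wanted at several bit widths, so one would like to store it once and derive each width on demand.

For scalars, *double rounding* solves this problem. Boldo and Melquiond [3] showed that a result rounded to odd with two extra bits can be safely re-rounded to nearest. Saiki, Zorn, Richey, and Tatlock [24] extend this to a general family of fixed- and floating-point formats. They express correctness as format containment and build a number library in which one intermediate serves many targets.

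These results depend on the geometry of the line, where the rounding boundaries of all coarser formats lie on a single fine grid. In higher dimensions the boundaries are facets of Voronoi cells, and the facets of a coarse format cut through the cells of a fine one. The obvious repair is to encode each width relative to the previous one. This can take $\log_2 3$ bits per coordinate for each added bit of precision, so the overhead grows with the number of widths. Existing multi-width schemes instead change the quantizers so that they nest [14, 19, 20, 21]. Is there an intermediate that keeps *every* width correctly rounded, at a cost independent of the dimension, the lattice, and the number of widths?

We show that there is. Round the input in each target format, and add the resulting lattice codes. The sum appears to lose information, but it determines every summand. When the widths are distinct, the ranges of the summands grow geometrically, so the sum needs only one more bit per coordinate than the widest target. In one dimension, the version of this construction that preserves ties is round to odd.

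Our contributions are as follows. Throughout, the targets share one lattice and one inner product.

- We give a containment rule for correct double rounding in any dimension. For Voronoi codes of distinct bit widths, with known scales and offsets and fixed tie priorities, it needs **one guard bit per coordinate** (Section 4.2).
- We determine the worst-case cost of preserving ties, up to a constant per coordinate (Section 4.3). We also characterize the lattices for which an ordinary, translation-invariant intermediate can work (Section 4.4).
- For lexicographic ties, we show how to re-round using only the targets' own rounding routines (Section 5).
- For unbounded targets with random offsets, we give sharp upper and lower bounds on the mean cost. The scalar grid is the most expensive lattice, and good covering lattices are asymptotically the cheapest (Section 6).

Section 7 applies these results to weight quantization. Sections 8 and 9 discuss limitations and related work. Appendix A contains the longer proofs.

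## 2 Overview

Consider the lattice $D_4$, the integer vectors in four dimensions whose coordinates have an even sum. An engineer wants to store a vector so that its nearest points in both $D_4$ and $2D_4$ can be recovered. Table 1 shows two inputs. The *code* $\mu_1$ is the point of $D_4$ nearest to $x$, and $\mu_2$ is the point of $D_4$ nearest to $x/2$.

**Table 1.** Two inputs with the same fine code and different coarse codes.

| $x$ | $\mu_1$ | $\mu_2$ | $\mu_1+\mu_2$ |
|---|---|---|---|
| $(2.6,\ 0.9,\ -1.3,\ 0.2)$ | $(2,1,-1,0)$ | $(1,0,-1,0)$ | $(3,1,-2,0)$ |
| $(2.1,\ 1.2,\ -0.8,\ 0)$ | $(2,1,-1,0)$ | $(1,1,0,0)$ | $(3,2,-1,0)$ |

The fine code does not determine the coarse one, so no re-rounding of it is correct for both inputs. Storing the coordinates on a finer grid does not remove the problem, even with round to odd. A slanted facet always passes through some of the grid's boxes.

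Suppose the engineer stores $\mu_1+\mu_2$ instead and reads it as a point of $\frac23D_4$. The first input becomes $(2,\frac23,-\frac43,0)$, and the second becomes $(2,\frac43,-\frac23,0)$. Rounding these points to $D_4$ and to $2D_4$ returns the codes in the table. The intermediate is denser than the finer target by only $\log_2\frac32$ bits per coordinate.

With three or more targets, the rescaled sum need not round correctly, but it still carries all the necessary information. This leads to the question that the paper addresses: *given several lattice formats, how many bits does one intermediate need in order to round correctly to all of them?*

## 3 What is a Lattice Format?

Fix an inner product on $\mathbb R^d$ and a full-rank lattice $\Lambda$. Its *Voronoi cell* $V$ is the set of points at least as close to $0$ as to any other point of $\Lambda$. This is a convex polytope with $V=-V$, and its volume is the covolume of $\Lambda$.

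### 3.1 Formats and Rounding

A *lattice format* $F=\mathcal L(C,s,z)$ has a nonempty *codebook* $C\subseteq\Lambda$, a *scale* $s>0$, and an *offset* $z\in\mathbb R^d$. The code $\mu\in C$ represents the value $z+s\mu$. The format is *unbounded* when $C=\Lambda$. We write $\Lambda$ for the format $\mathcal L(\Lambda,1,0)$.

Let $N_F(x)$ be the finite set of codes whose values are nearest to $x$. Ties are broken by a *priority order*, meaning any fixed total order on $C$. We write $\mu_F(x)$ for the greatest element of $N_F(x)$, and set
$$\operatorname{rnd}_F(x)=z+s\,\mu_F(x).$$
For $\Lambda=\mathbb Z$, priority orders include ties to even and ties away from zero.

We say ties are *lexicographic* when all formats order codes lexicographically in one fixed basis of $\Lambda$. Such ties can be removed by perturbation.

**Lemma 3.1.** *For finitely many formats with lexicographic ties, every $x$ has arbitrarily close points $x'$ such that $N_F(x')=\{\mu_F(x)\}$ for each of the formats $F$. The points $x'$ with this property form an open set.*

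### 3.2 Voronoi Codes

Let $V^\circ$ be the set of points that round to $0$ in $\Lambda$ under lexicographic ties. It is an intersection of open and closed halfspaces, so it is convex. Its $\Lambda$-translates partition $\mathbb R^d$.

For an integer $q\ge1$, the *Voronoi code* [5] is
$$\mathcal C(q)=\Lambda\cap qV^\circ .$$
It contains exactly one point from each coset of $q\Lambda$. It therefore has $q^d$ codes, and we say its *width* is $\log_2q$ bits per coordinate. For $\Lambda=\mathbb Z^d$, the code $\mathcal C(2^p)$ is a block of $p$-bit two's complement integers.

Since $V^\circ$ is convex and contains $0$,
$$\mathcal C(q_1)+\dots+\mathcal C(q_m)\subseteq\mathcal C(q)\qquad\text{whenever }q_1+\dots+q_m\le q. \tag{1}$$

### 3.3 Double Rounding

Let $F_i=\mathcal L(C_i,s_i,z_i)$, for $1\le i\le m$, be the *targets*. We abbreviate $N_{F_i}$ and $\mu_{F_i}$ to $N_i$ and $\mu_i$. Adapting the terminology of [24], a map $r:\mathbb R^d\to\mathbb R^d$ is a *safe intermediate* when
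$$\operatorname{rnd}_{F_i}\circ\, r=\operatorname{rnd}_{F_i}\qquad\text{for every }i .$$
If $r$ takes $M$ values, its width is $\frac1d\log_2M$. Its excess over the widest target is its number of *guard bits* per coordinate.

Two inputs lie in the same *cell* when they have the same code in every target. A map is safe exactly when it sends each cell into itself. The smallest safe intermediate therefore has one value per cell. The difficulty is to count the cells and give them short names.

## 4 Code Sums and Correct Double Rounding

We first show that the sum of the codes identifies the cell, and derive a containment rule. We then treat ties and explain why ordinary intermediates fail.

### 4.1 Code Sums

The *code sum* of $x$ is the lattice point
$$\sigma(x)=\mu_1(x)+\dots+\mu_m(x).$$
Its usefulness comes from monotonicity. When the input moves, no code moves against it, so changes in different codes cannot cancel.

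**Lemma 4.1.** *Let $\mu_i\in N_i(x)$ and $\nu_i\in N_i(x')$ for each $i$. Then*
$$\Big\langle x-x',\ \sum_i\mu_i-\sum_i\nu_i\Big\rangle\ge0 .$$
*If the two sums are equal, then $\mu_i\in N_i(x')$ and $\nu_i\in N_i(x)$ for every $i$.*

*Proof.* Define
$$\varphi_i(x,\mu)=\langle x-z_i,\mu\rangle-\tfrac{s_i}{2}|\mu|^2 .$$
Since $|x-z_i-s_i\mu|^2=|x-z_i|^2-2s_i\varphi_i(x,\mu)$, the nearest codes are the maximizers of $\varphi_i(x,\cdot)$ on $C_i$. Hence
$$a_i=\varphi_i(x,\mu_i)-\varphi_i(x,\nu_i)\ge0,\qquad b_i=\varphi_i(x',\nu_i)-\varphi_i(x',\mu_i)\ge0 .$$
We have $a_i+b_i=\langle x-x',\mu_i-\nu_i\rangle$, and summing over $i$ proves the inequality. If the two sums are equal, then $\sum_i(a_i+b_i)=0$. Every $a_i$ and $b_i$ then vanishes, which is the second claim. ∎

This lemma is a form of a classical fact: a face of a Minkowski sum decomposes uniquely into faces of the summands [10, 11]. What matters here is that all the summands lie in one lattice, so their sum has few possible values.

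### 4.2 Correct Double Rounding

**Theorem 4.2.** *Let $F_1,\dots,F_m$ be formats over the same lattice and inner product, with arbitrary fixed scales, offsets, and priority orders.*

1. *Two inputs lie in the same cell if and only if they have the same code sum.*
2. *If $C_1+\dots+C_m\subseteq C$, then the targets have a safe intermediate whose values are indexed by elements of $C$.*
3. *If $C_i\subseteq\mathcal C(q_i)$ for each $i$, then the targets have a safe intermediate of width at most $\log_2(q_1+\dots+q_m)$.*

*Proof.* Suppose $\sigma(x)=\sigma(x')$. By Lemma 4.1, both $\mu_i(x)$ and $\mu_i(x')$ are nearest codes at both inputs. Each therefore has priority at least that of the other, so they are equal. The converse is immediate.

For each attained sum $y$, choose one point $\operatorname{val}(y)$ with $\sigma(\operatorname{val}(y))=y$. By the first part, $r=\operatorname{val}\circ\,\sigma$ sends each cell into itself. This proves the second part, and the third follows from (1). ∎

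**Corollary 4.3 (One guard bit).** *For every lattice and every $p\ge1$, targets with codebooks $\mathcal C(2),\mathcal C(4),\dots,\mathcal C(2^p)$ have a safe intermediate of width less than $p+1$. This holds for all fixed scales, offsets, and priority orders.*

Indeed, $2+4+\dots+2^p<2^{p+1}$.

The constant cannot be lowered. Take $\Lambda=\mathbb Z^d$, and give the $k$-bit target scale $2^{-k}$ and offset $0$. In each coordinate, that target has $2^k-1$ rounding boundaries, all at odd multiples of $2^{-k-1}$. No two targets share a boundary, so there are $(2^{p+1}-p-1)^d$ cells. Every safe intermediate for these targets has width $p+1-o(1)$ or more.

### 4.3 Ties and Round to Odd

The scalar theorem uses two extra bits, while Corollary 4.3 uses one. The second bit lets round to odd serve *any* tie-breaking rule, chosen afterwards. We can ask the same of vectors.

Call an intermediate *tie-preserving* when $N_i(r(x))=N_i(x)$ for all $i$ and $x$. Equivalently, it is safe for every rule that selects a nearest code based only on the set of nearest codes.

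**Theorem 4.4.** *If $C_i\subseteq\mathcal C(q_i)$ for each $i$, there is a tie-preserving intermediate of width at most*
$$\log_2(q_1+\dots+q_m)+\log_2(d+1).$$
*For the single unbounded target $A_d^*$, every tie-preserving intermediate has at least $d!$ values per lattice point. It thus needs at least $\log_2d-\log_2e$ guard bits per coordinate.*

The construction lists $d+1$ nearest codes for each target, chosen to affinely span $N_i(x)$ and repeated if necessary. It then adds all of the listed codes.

In one dimension, this is round to odd. Take the targets $\mathbb Z,2\mathbb Z,\dots,2^K\mathbb Z$ and an input $0<x<2^K$. Each list holds the greatest and the least nearest code. The identities $\lfloor t+\frac12\rfloor=\lfloor2t\rfloor-\lfloor t\rfloor$ and $\lceil t-\frac12\rceil=\lceil2t\rceil-\lceil t\rceil$ make the total telescope:
$$\sum_{k=0}^K\Big(\Big\lfloor\frac{x}{2^k}+\frac12\Big\rfloor+\Big\lceil\frac{x}{2^k}-\frac12\Big\rceil\Big)=\lfloor2x\rfloor+\lceil2x\rceil-1 .$$
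The number $(\lfloor2x\rfloor+\lceil2x\rceil)/4$ is exactly $x$ rounded to odd with two fractional bits.

The two bits of the scalar theorem therefore generalize differently. The guard bit remains one bit per coordinate in every dimension. The sticky bit grows to $\log_2d+O(1)$ bits per coordinate in the worst case.

### 4.4 When Ordinary Intermediates Fail

A *uniform rounding* is a measurable map $r$ from $\mathbb R^d$ to a translate of a lattice $\Gamma$ such that $r(x+\gamma)=r(x)+\gamma$ for all $\gamma\in\Gamma$. Up to a set of measure zero, this includes nearest rounding to any lattice. It also includes fixed-point floor, ceiling, and round to odd, applied coordinatewise in any basis.

**Theorem 4.5.** *The following are equivalent.*

1. *Some uniform rounding $r$, whose lattice $\Gamma$ has smaller covolume than $\Lambda$, satisfies $\operatorname{rnd}_\Lambda\circ\,r=\operatorname{rnd}_\Lambda$ almost everywhere.*
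2. *$\Lambda$ is the orthogonal direct sum of a lattice of rank one and a lattice of rank $d-1$.*

We do not assume that $\Gamma$ contains $\Lambda$ or that the cells of $r$ are convex. For the hexagonal lattice, $D_4$, $E_8$, and the Leech lattice, every denser uniform intermediate thus fails on a set of positive measure, however fine it is. The code sum escapes this obstruction because its cells need not be translates of one another.

## 5 Re-rounding

To use a code sum $y$, we must compute some point of its cell. The targets' ordinary rounding routines then finish the job. Write $\rho_i=1/s_i$ and $\rho=\rho_1+\dots+\rho_m$.

For two unbounded targets, a rescaling suffices, as in Section 2.

**Proposition 5.1.** *For two unbounded targets with lexicographic ties,*
$$r(x)=\frac{\sigma(x)+\rho_1z_1+\rho_2z_2}{\rho}$$
*is a safe intermediate.*

*Proof.* Let $\hat x_i=\operatorname{rnd}_{F_i}(x)$. By Lemma 3.1, we may assume that $x-\hat x_i\in s_i\operatorname{int}V$ for both $i$. Since $V$ is convex and symmetric, $v=(\hat x_2-\hat x_1)/(s_1+s_2)$ lies in $\operatorname{int}V$. Now
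$$r(x)=\frac{\rho_1\hat x_1+\rho_2\hat x_2}{\rho}=\hat x_1+s_1v=\hat x_2-s_2v,$$
so $r(x)$ rounds to $\hat x_1$ in $F_1$ and to $\hat x_2$ in $F_2$. ∎

For more targets, we search. Guess a point $x'$ and compute $\sigma(x')$. If it equals $y$, then $x'$ lies in the right cell. Otherwise, Lemma 4.1 confines the cell to the halfspace
$$\{x:\langle x-x',\,y-\sigma(x')\rangle\ge0\}.$$
The encoder is thus a separation oracle for its own inverse.

**Theorem 5.2.** *Use coordinates in a basis of $\Lambda$. Suppose the Gram matrix, scales, and offsets are rational, every codebook contains $0$, and ties are lexicographic. Let $y$ and an integer $B$ be given, with $y=\sigma(x)$ for some $x$ satisfying $\|x\|_\infty\le B$. Then a rational point $x'$ with $\sigma(x')=y$ can be found in polynomial time, using polynomially many calls to the routines $\mu_i$.*

Containing $0$ is only a normalization, since translating a codebook changes its offset.

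The intermediate can also be laid out so that a narrow target reads only a prefix.

**Corollary 5.3.** *For the targets of Corollary 4.3, let $\ell_k=(k+1)d+\lceil\log_2p\rceil$. There is an encoding of inputs by $\ell_p$-bit words such that, for every $k\le p$, the first $\ell_k$ bits determine the codes of widths $1,\dots,k$.*

After the first prefix, each further bit of precision costs exactly one bit per coordinate, and every stage is correctly rounded. The proof of this corollary uses tables of exponential size.

## 6 How Many Guard Bits are Needed?

Theorem 4.2 treats all lattices alike. We now determine how much a particular lattice can save.

Consider $m\ge2$ unbounded targets with lexicographic ties, and scale $\Lambda$ to covolume $1$. Choose the offsets independently, with $z_i$ uniform on $s_iV$. The *mean density* of cells is
$$\delta=\lim_{T\to\infty}\frac{\mathbb E[\text{number of cells meeting }B_T]}{\operatorname{vol}B_T},$$
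where $B_T$ is the ball of radius $T$. This is the mean density of the sparsest safe intermediate. If the finest scale is $1$, that intermediate has $\log_2\delta^{1/d}$ guard bits per coordinate.

Let $t$ be the unique positive solution of the first equation below, and define $\kappa$ by the second:
$$\sum_{i=1}^m\frac{t\rho_i^2}{1+t\rho_i^2}=1,\qquad \kappa^2=\frac1t\prod_{i=1}^m(1+t\rho_i^2). \tag{2}$$

**Theorem 6.1.** *In this setting, every lattice satisfies*
$$\kappa\ \le\ \delta^{1/d}\ \le\ \rho_1+\dots+\rho_m .$$
*The upper bound is attained by $\mathbb Z^d$. If $\Lambda$ has covering radius $R$, then also*
$$\delta^{1/d}\le\kappa\,\Big(\frac{2\pi eR^2}{d}\Big)^{(m-1)/2}.$$
*Consequently, for each fixed list of scales, there are lattices for which $\delta^{1/d}\to\kappa$ as $d\to\infty$.*

For two targets, $\kappa=\rho_1+\rho_2$, so the code sum has optimal mean density for every lattice. For more targets the bounds separate, as Table 2 shows.

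**Table 2.** Guard bits per coordinate for the scales $1,2,\dots,2^{m-1}$ with random offsets.

| Number of targets | Infimum over lattices | Maximum over lattices |
|---|---|---|
| $2$ | $0.585$ | $0.585$ |
| $3$ | $0.662$ | $0.807$ |
| $m\to\infty$ | $0.685$ | $1$ |

One might expect lattices with exponentially many facets to be the costly ones. In fact, no lattice costs more than the scalar grid.

## 7 Case Study: Weights at Several Bit Widths

Weight quantizers depart from plain rounding in two ways. They choose scales from the data, and they feed the error of each block into later blocks [4, 9, 28]. Code sums accommodate both.

Split a weight vector into blocks $x^1,\dots,x^n\in\mathbb R^d$. Target $i$ computes
$$\hat x_i^j=\operatorname{rnd}_{F_i^j}\Big(x^j+\sum_{l<j}A_{jl}\,(x^l-\hat x_i^l)\Big),$$
and we write $\mu_i^j$ for the code of $\hat x_i^j$. The scales and offsets of the formats $F_i^j$ may depend on the weights in any way.

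**Corollary 7.1.** *Suppose the targets share the lattice, the inner product, and the feedback matrices $A_{jl}$. Given these and the formats $F_i^j$, the block sums $\sum_i\mu_i^j$ determine every $\mu_i^j$.*

*Proof.* We use induction on $j$. The vector $w^j=x^j+\sum_{l<j}A_{jl}x^l$ is the same for all targets. The code $\mu_i^j$ is the code of $w^j$ in the format obtained from $F_i^j$ by adding $\sum_{l<j}A_{jl}\hat x_i^l$ to its offset. By induction these offsets are known, so Theorem 4.2 applies. ∎

Table 3 gives the resulting storage bounds for Voronoi codes over any lattice. Each width is recovered exactly as if it had been quantized alone.

**Table 3.** Bits per weight, excluding scales, offsets, and feedback matrices.

| Widths | Separate copies | Code sum |
|---|---|---|
| $2,3,4$ | $9$ | $\log_228\approx4.81$ |
| $2,4,8$ | $14$ | $\log_2276\approx8.11$ |
| $1,2,\dots,8$ | $36$ | $\log_2510\approx8.99$ |

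## 8 Limitations and Future Work

Code sums save storage and communication, but the encoder still performs all $m$ roundings. The general decoder uses the ellipsoid method and is unlikely to be fast. With error feedback, the decoder also needs the feedback matrices, which separate copies would not need. We have neither implemented the algorithms nor mechanized the proofs. A direct decoder for $E_8$ and an efficient version of Corollary 5.3 are natural next steps.

The shared inner product cannot be dropped. Round to $\mathbb Z^2$ once in the usual inner product, and once in the inner product that makes $(1,0)$ and $(n,1)$ orthonormal. Each Voronoi cell of the second rounding meets more than $n$ cells of the first, so the cost is unbounded in $n$.

Our bounded formats send distant inputs to the nearest codeword. Some encoders for Voronoi codes instead wrap around on overload, and our results cover them only on inputs that do not overload.

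Finally, the lower bound of Theorem 6.1 averages over offsets. We do not determine the exact cost for $E_8$ or the Leech lattice when all offsets are zero.

## 9 Related Work

*Double rounding.* Boldo and Melquiond [3] established round to odd as a safe intermediate. Lim and Nagarakatte [17] use it to serve many formats from one function implementation. Saiki et al. [24] give containment rules and counterexamples for pairs of scalar rounding modes. Theorems 4.2 and 4.5 are vector counterparts of their positive and negative results, respectively.

*Multi-width quantization.* Any-Precision LLM [21] and Matryoshka Quantization [20] design scalar quantizers whose narrow codes are prefixes of the wide ones. Mukherjee and Mitra [19] and Kaplan and Ordentlich [14] build layered lattice quantizers. These schemes do not require each layer to be the nearest point of an independently chosen format. We keep the quantizers fixed and ask what it costs to store them together.

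*Successive refinement.* Equitz and Cover [8] characterize the sources that can be refined without loss of rate. Lastras and Berger [16] bound the loss by half a bit per sample under squared error. Those results concern average distortion, long blocks, and codebooks designed for the purpose. Corollary 5.3 concerns given quantizers and holds for every input in a fixed dimension. Sloane and Beferull-Lozano [27] study overlays of particular Voronoi tilings, and Diggavi, Sloane, and Vaishampayan [7] study lattice quantizers with several descriptions.

*Convex geometry.* Lemma 4.1 combines two classical ideas. One is the description of Voronoi diagrams by maxima of affine functions [1]. The other is the decomposition of faces of Minkowski sums [10, 11]. The set $Z$ in Appendix A.4 is a weighted form of Schneider's higher-order difference body [26], and we bound its volume using Barthe's inequality [2]. Lemma A.1 is related to work on translative subdivisions [12] and on convex self-affine tiles [29]. We give a full proof because we allow arbitrary measurable tiles. The use of Fourier zeros to study tilings is standard [15]. We know of no earlier application of these ideas to guard bits.

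## 10 Conclusion

Correct double rounding extends from numbers to lattices, but it needs a different kind of intermediate. Uniform roundings to denser lattices fail unless the target splits off a line. The code sum works for every lattice. For Voronoi codes of distinct bit widths, with known scales and offsets and fixed tie priorities, it costs less than one guard bit per coordinate. The better accuracy of lattice formats is therefore compatible with storing one value and rounding it correctly to every width.

## Appendix A: Proofs

We continue to use the functions $\varphi_i$ from the proof of Lemma 4.1.

### A.1 Ties

*Proof of Lemma 3.1.* Let $b_1^*,\dots,b_d^*$ be dual to the basis that defines the order, and set $x'=x+\sum_j\varepsilon^jb_j^*$. If $\mu$ has coordinates $\mu^{(1)},\dots,\mu^{(d)}$, then
$$\varphi_i(x',\mu)=\varphi_i(x,\mu)+\sum_j\varepsilon^j\mu^{(j)} .$$
Only finitely many codes can be nearest at points close to $x$. For all small $\varepsilon>0$, the unique maximizer is therefore the lexicographically greatest element of $N_i(x)$. Being the unique maximizer is locally a finite set of strict inequalities, which proves openness. ∎

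*Proof of Theorem 4.4.* For each $i$, choose a list of $d+1$ elements of $N_i(x)$ with the same affine hull as $N_i(x)$. Let the choice depend only on that set. Let $\tau(x)$ be the sum of all $m(d+1)$ listed codes. By (1), it lies in $\mathcal C\big((d+1)\sum_iq_i\big)$.

Suppose $\tau(x)=\tau(x')$. Apply Lemma 4.1 with each target repeated $d+1$ times. Every code listed for $x$ in target $i$ then belongs to $N_i(x')$. On these codes, the linear function
$$\mu\mapsto\varphi_i(x,\mu)-\varphi_i(x',\mu)=\langle x-x',\mu\rangle$$
equals the constant $\max\varphi_i(x,\cdot)-\max\varphi_i(x',\cdot)$. It equals the same constant on their affine hull, which contains $N_i(x)$. Hence $N_i(x)\subseteq N_i(x')$, and by symmetry the two sets are equal. Choosing one input for each value of $\tau$ gives the required intermediate.

For the lower bound, the Voronoi cell of $A_d^*$ has $(d+1)!$ vertices, and its Delaunay cells are simplices [6, Chapter 21]. Each vertex is shared by $d+1$ Voronoi cells, so there are $d!$ vertices per lattice point. A vertex is the circumcenter of its $d+1$ nearest lattice points, so no other point has the same nearest set. A tie-preserving intermediate must therefore fix every vertex. Finally, $d!\ge(d/e)^d$. ∎

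### A.2 Uniform Intermediates

A *prism* is a polytope of the form $E+[0,u]$, where $E$ is one of its facets.

**Lemma A.1.** *Let $P$ be a full-dimensional convex polytope, let $T$ be measurable, and let $D$ be finite with $|D|\ge2$. If $\mathbf 1_P=\sum_{\gamma\in D}\mathbf 1_{T+\gamma}$ almost everywhere, then $P$ is a prism.*

*Proof.* The case $d=1$ is trivial, so assume $d\ge2$. Let $K$ be the convex hull of the essential support of $\mathbf 1_T$, and let $\Delta=\operatorname{conv}D$. Taking supports and then convex hulls gives $P=K+\Delta$. Write $X^w$ for the points of $X$ that maximize $\langle w,\cdot\rangle$, so that $P^w=K^w+\Delta^w$.

Each vertex $v$ of $P$ is uniquely the sum of a point of $K$ and a point $b(v)\in\Delta$. Along an edge $e=[v,v']$, we have
$$b(v')-b(v)=\theta_e\,(v'-v)\qquad\text{with }\theta_e\in[0,1].$$
Call $e$ *active* when $\theta_e>0$. Since $\Delta$ is not a point, $b$ is not constant. The graph of $P$ is connected, so an active edge exists.

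*Step 1: the ends of an active edge.* Let $e=[v,v']=P^w$ be active, and let $u=v'-v$. We claim that each of $v$ and $v'$ lies on exactly one facet not parallel to $u$, and that these two facets are parallel.

We have $D^w=\gamma_0+\{au:a\in A\}$ for a finite set $A\subset\mathbb R$ with $|A|\ge2$. Let
$$H=\{x:\langle w,x\rangle>\langle w,v\rangle-\varepsilon\}.$$
For small $\varepsilon>0$, only the translates $T+\gamma$ with $\gamma\in D^w$ meet $H$ in positive measure. Since $\langle w,u\rangle=0$, the set $H$ is a union of lines parallel to $u$. Parameterize each line in units of $u$. By Fubini's theorem, on almost every such line the chord $I$ cut out by $P$ satisfies
$$\mathbf 1_I=\sum_{a\in A}g(\cdot-a)\quad\text{almost everywhere},$$
for some bounded $g$ of compact support.

The entire function $\sum_{a\in A}e^{a\zeta}$ has a zero $\zeta_0$. Otherwise Hadamard's theorem would make it a single exponential, contradicting the linear independence of exponentials. Clearly $\zeta_0\ne0$. Integrating the identity above against $e^{\zeta_0\xi}$ gives $\int_Ie^{\zeta_0\xi}\,d\xi=0$, and so $e^{\zeta_0|I|}=1$. Thus almost all chord lengths lie in one closed discrete set.

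Let $U$ be the interior of the projection of $P\cap H$ along $u$. Over $U$, the polytope lies between the graphs of a convex function $f_-$ and a concave function $f_+$. Their difference is continuous on the connected set $U$, so it is constant. Both functions are then affine, and their graphs are parallel.

Every facet through $v$ or $v'$ meets $H$. If it is not parallel to $u$, it must be the lower facet $E$ containing the graph of $f_-$, or the upper facet $E'$ containing the graph of $f_+$. The vertex $v$ lies on a lower facet and on no upper one, and the reverse holds for $v'$. This proves the claim.

*Step 2: two-dimensional faces.* Let $G$ be a two-dimensional face containing an active edge $e$. By Step 1, the two edges of $G$ adjacent to $e$ lie in $E$ and $E'$, so they are parallel. The exterior angles at the ends of $e$ therefore sum to $\pi$.

The increments of $b$ around $G$ sum to zero. The two neighbors of $e$ are parallel to each other but not to $e$, so they cannot cancel its increment. Some other edge $e'$, disjoint from $e$, must be active. The exterior angles at its ends also sum to $\pi$, so $G$ is a quadrilateral.

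If $e'$ were not parallel to $e$, their increments would not cancel, and one of the remaining sides would be active. The neighbors of that side are $e$ and $e'$, so they would be parallel after all. Hence $G$ is a parallelogram, and the edge opposite $e$ is active.

*Step 3: propagation.* By Step 1, the tangent cone of $P$ at $v$ is the tangent cone of $E$ at $v$ plus the ray $\mathbb R_{\ge0}u$. The edges at $v$ are thus $e$ and the edges of $E$ at $v$. Each of the latter spans a two-dimensional face with $e$.

By Step 2, every neighbor $\tilde v$ of $v$ in $E$ starts an active edge $[\tilde v,\tilde v+u]$. Its lower facet is $E$, and its upper facet is parallel to $E$, so it is $E'$. The graph of $E$ is connected, so the same holds at every vertex of $E$. The symmetric argument applies to $E'$ and $-u$, which gives $E'=E+u$.

The vertices of $E$ and $E'$ now form a set closed under adjacency, so they are all the vertices of $P$. Therefore $P=E+[0,u]$. ∎

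*Proof of Theorem 4.5.* Suppose $\Lambda=\mathbb Z\lambda\perp M$. Each Voronoi cell of $\Lambda$ is a union of three Voronoi cells of $\Gamma=\frac13\mathbb Z\lambda\perp M$. Nearest rounding to $\Gamma$ thus satisfies the first condition.

Conversely, let $r$ satisfy the first condition, with values in $z+\Gamma$. Set
$$T=r^{-1}(z),\qquad D=\{\gamma\in\Gamma:\operatorname{rnd}_\Lambda(z+\gamma)=0\}.$$
The $\Gamma$-translates of $T$ partition $\mathbb R^d$, and correctness gives $\mathbf 1_V=\sum_{\gamma\in D}\mathbf 1_{T+\gamma}$ almost everywhere. Comparing volumes shows that $|D|$ is the ratio of the covolumes, which exceeds $1$. By Lemma A.1, $V=E+[0,u]$.

Every facet of $V$ has the form $V\cap(V+\lambda)$ for a lattice vector $\lambda$ normal to it. The opposite facet is its translate by $-\lambda$. The vector $\lambda$ belonging to the facet $E+u$ is therefore $u$. All facets other than $E$ and $E+u$ are parallel to $u$, so their vectors are orthogonal to $u$. The facet vectors generate $\Lambda$, since any two Voronoi cells are joined by a chain of cells sharing facets. Hence $\mathbb Zu$ is an orthogonal summand of $\Lambda$. ∎

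### A.3 Re-rounding

*Proof of Theorem 5.2.* Let $X$ be the box $\|\cdot\|_\infty\le B+1$. Since $0\in C_i$, any $\nu\in N_i(w)$ satisfies $s_i|\nu|\le2|w-z_i|$. The codes that are nearest somewhere in $X$ therefore have polynomial bit length. It follows that
$$K=\{w\in X:\mu_i(x)\in N_i(w)\text{ for all }i\}$$
is a polytope defined by inequalities that each have polynomial bit length. These are the bounds of $X$ and the inequalities $\varphi_i(w,\mu_i(x))\ge\varphi_i(w,\nu)$ for such codes $\nu$.

By Lemma 3.1, $K$ is full-dimensional. It thus contains a full-dimensional simplex whose vertices have polynomial bit length. Hence $\operatorname{vol}K>2^{-L}$ for a computable, polynomially bounded $L$.

Run the central-cut ellipsoid method from a ball containing $X$. At a query point $x'$, stop if $\sigma(x')=y$. Otherwise return the halfspace $\langle w-x',y-\sigma(x')\rangle\ge0$, which contains $K$ by Lemma 4.1. If every query received such a cut, the method would enclose $K$ in an ellipsoid of volume at most $2^{-L}$ in polynomial time [13, Section 3.2]. That is impossible, so it stops within this time. ∎

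*Proof of Corollary 5.3.* Call the cells of the first $k$ targets *level-$k$ cells*. They form a forest under inclusion. By Theorem 4.2, level $k$ has $M_k\le2^{(k+1)d}$ cells.

Set $n(c)=1$ for cells at level $p$. For the other cells, set
$$n(c)=\Big\lceil2^{-d}\sum_{c'\text{ child of }c}n(c')\Big\rceil .$$
The totals $n_k$ at each level satisfy $n_p=M_p$ and $n_k\le M_k+2^{-d}n_{k+1}$. Hence
$$n_1\le\sum_{k=1}^p2^{-(k-1)d}M_k\le p\,2^{2d}\le2^{\ell_1}.$$

Give each level-$1$ cell $c$ its own set of $n(c)$ words of length $\ell_1$. Extending the words of a cell by $d$ bits produces $2^dn(c)$ words, enough to give each child $c'$ its own $n(c')$ words. Continue down to level $p$, and encode each input by the word of its cell. The first $\ell_k$ bits then identify its level-$k$ cell. ∎

### A.4 Mean Density

We use Barthe's reverse Brascamp–Lieb inequality [2, Theorem 1]. Let $B_i:\mathbb R^n\to\mathbb R^d$ be surjective linear maps with trivial common kernel, and let $c_i>0$ satisfy $d\sum_ic_i=n$. Suppose that
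$$\det\Big(\sum_ic_iB_i^{\mathsf T}A_iB_i\Big)\ge D\prod_i(\det A_i)^{c_i}$$
for all positive definite matrices $A_i$. Then all nonnegative integrable functions $f_i$ satisfy
$$\int^*_{\mathbb R^n}\sup\Big\{\prod_if_i(v_i)^{c_i}:y=\sum_ic_iB_i^{\mathsf T}v_i\Big\}\,dy\ \ge\ \sqrt D\,\prod_i\Big(\int f_i\Big)^{c_i},$$
where $\int^*$ denotes the outer integral.

*Proof of Theorem 6.1.* We work in orthonormal coordinates.

*A volume formula.* Define the convex body
$$Z=\{(v_m-v_1,\dots,v_m-v_{m-1}):v_i\in s_iV\}\subset\mathbb R^{(m-1)d}.$$
By Lemma 3.1, a tuple of values $\hat x_i=z_i+s_i\mu_i$ arises from a cell exactly when the sets $\hat x_i+s_iV$ have a common interior point. Equivalently, $(\hat x_i-\hat x_m)_{i<m}$ lies in $\operatorname{int}Z$.

Fix $\hat x_m$ and average over $z_1,\dots,z_{m-1}$. The expected number of such tuples is $\operatorname{vol}Z/\prod_{i<m}s_i^d$. The values $\hat x_m$ have density $s_m^{-d}$, and cells have bounded diameter. The limit defining $\delta$ therefore exists, and
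$$\delta=\operatorname{vol}Z\,\prod_{i=1}^m\rho_i^{\,d}. \tag{3}$$

*The upper bound.* We have $\mu_i(x)\in\rho_i(x-z_i)+V$, and so $\sigma(x)\in\rho x-\sum_i\rho_iz_i+mV$. The cells meeting $B_T$ thus have their code sums in a ball of radius $\rho T+O(1)$. By Theorem 4.2 these sums are distinct lattice points, so $\delta\le\rho^d$.

For $\Lambda=\mathbb Z$, the body $Z$ is a sum of $m$ segments in $\mathbb R^{m-1}$. Its volume is the sum of the absolute determinants of all sets of $m-1$ generators (see [18]), which is $\sum_j\prod_{i\ne j}s_i$. By (3), $\delta=\rho$. For $\mathbb Z^d$, the body $Z$ is the $d$-fold product of this one, so $\delta=\rho^d$.

*The lower bound.* Set
$$c_i=\frac1{1+t\rho_i^2},\qquad\alpha_i=1-c_i=t\rho_i^2c_i .$$
By (2), $\sum_i\alpha_i=1$ and $\sum_ic_i=m-1$. On $(\mathbb R^d)^{m-1}$, define $B_iy=-y_i$ for $i<m$, and $B_my=\sum_{i<m}y_i$.

For positive definite matrices $M_i$, the matrix determinant lemma and the concavity of $\log\det$ give
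$$\det\Big(\sum_iB_i^{\mathsf T}M_iB_i\Big)=\det\Big(\sum_iM_i^{-1}\Big)\prod_i\det M_i\ \ge\ \prod_i\alpha_i^{-d\alpha_i}(\det M_i)^{c_i}.$$
Taking $M_i=c_iA_i$ verifies Barthe's hypothesis with $D=\prod_i(c_i^{c_i}\alpha_i^{-\alpha_i})^d$.

Let $f_i$ be the indicator function of $(s_i/c_i)V$. The left side of Barthe's inequality is then $\operatorname{vol}Z$, so
$$\operatorname{vol}Z\ge\sqrt D\,\prod_i(s_i/c_i)^{dc_i}.$$
Using (3) and $\rho_i^2/\alpha_i=1/(tc_i)$, we obtain
$$\delta^{2/d}\ge\prod_i\Big(\frac{\rho_i^2}{\alpha_i}\Big)^{\alpha_i}c_i^{-c_i}=\frac1t\prod_i\frac1{c_i}=\kappa^2 .$$

*The covering bound.* Set $a_i=dc_i\rho_i^2/(2R^2)$. Then
$$a:=\sum_ia_i=\frac d{2R^2t},\qquad R^2\sum_ia_is_i^2=\frac{d(m-1)}2 .$$
With $y_m=0$, define
$$g(y_1,\dots,y_{m-1})=\int_{\mathbb R^d}\exp\Big(-\sum_{i=1}^ma_i|x-y_i|^2\Big)\,dx .$$
Completing the square shows that
$$g(y)=(\pi/a)^{d/2}\exp\Big(-\min_x\sum_ia_i|x-y_i|^2\Big).$$
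If $y\in Z$, the point $x=v_m$ satisfies $|x-y_i|=|v_i|\le s_iR$ for every $i$. Hence $g\ge(\pi/a)^{d/2}e^{-d(m-1)/2}$ on $Z$.

The integral of $g$ over all $y$ is $\prod_i(\pi/a_i)^{d/2}$. Therefore
$$(\operatorname{vol}Z)^{2/d}\le e^{m-1}\,\frac a\pi\prod_i\frac\pi{a_i}=\Big(\frac{2\pi eR^2}d\Big)^{m-1}\frac1t\prod_i\frac{s_i^2}{c_i}.$$
By (3), this is the stated bound.

Finally, Rogers [22] proved that there are lattices of covolume $1$ whose covering balls have volume $e^{o(d)}$. By Stirling's formula, these lattices satisfy $2\pi eR^2/d\to1$. For fixed $m$, the lower bound and the covering bound then give $\delta^{1/d}\to\kappa$. ∎
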